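\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}
\title{Efficient Estimation in Single-Index Regression Models with Right-Censored Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-index mean regression when the response is right-censored under Stute's identifiability conditions. Lopez (2009) proved asymptotic normality of two least squares estimators in this model. We determine the semiparametric information bound for the index and construct an estimator that attains it. The bound can be strictly smaller than the variances of both least squares estimators. It can also be strictly larger than the bound for censoring independent of the covariates, which we attain as well. Root-$n$ normality is obtained with an absolutely continuous link and a second moment of the synthetic data, in place of a fourth moment and a tail condition. No moment of lower order suffices.
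\end{abstract}

\section{Introduction}

Let $Y$ be a response and $X$ a vector of $d$ covariates. A parametric model for $E[Y\mid X]$ may be misspecified, while nonparametric estimators converge slowly unless $d$ is small. The single-index model
\[
E[Y\mid X]=f(\theta_0^\top X),
\]
with unknown link $f$, is a standard compromise. With complete data, $\theta_0$ can be estimated at rate $n^{-1/2}$ by least squares (Ichimura, 1993) or by average derivatives (Powell, Stock and Stoker, 1989). The information bound is due to Newey and Stoker (1993). For efficient estimators under smoothness assumptions, see Ma and Zhu (2013) and Kuchibhotla and Patra (2020).

Under right censoring the data are independent copies of $O=(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=\1_{Y\le C}$. Two classical remedies are the synthetic data (SD) of Koul, Susarla and Van Ryzin (1981) and weighted least squares (WLS) with the Kaplan--Meier weights of Stute (1993, 1996). Lu and Burke (2005) combined synthetic data with average derivatives. Lopez (2009) proved asymptotic normality of WLS and SD estimators of $\theta_0$ under Stute's conditions, which allow $C$ to depend on $X$. His theorem uses a fourth moment of the synthetic data, an additional tail integral, and two derivatives of the regression function. It does not address optimality.

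Later work has mostly changed the model. Lu and Cheng (2007) add a linear component. Lopez, Patilea and Van Keilegom (2013) let the censoring depend on a second index, and model the mean below a fixed truncation point by least squares. Bouaziz and Lopez (2010) and Zhao, Ma and Lu (2017) assume that the whole conditional law depends on the index alone, and the latter obtain efficiency in that model. B\"ucher, El Ghouch and Van Keilegom (2021) treat quantiles. To our knowledge, the information bound under Stute's conditions has not been derived. These conditions do not make $Y$ and $C$ independent given $X$, so the theory of Robins and Rotnitzky (1992) does not apply.

We improve the theorem of Lopez (2009) in three ways.
\begin{enumerate}
\item We find the information bound in his model (Theorem \ref{bound}) and attain it (Theorem \ref{main}(ii)), under a regularity condition that involves no smoothness of conditional laws. We do the same when $C$ is independent of $(X,Y)$. Proposition \ref{explicit} measures the loss of WLS and SD, and the gap between the two bounds.
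\item Without the regularity condition, we obtain root-$n$ normality from a second moment, an absolutely continuous link and bounded index densities (Theorem \ref{main}(i)). The response is not truncated. The limiting variance can be brought arbitrarily close to a matrix that is no larger than the WLS and SD variances.
\item The order two of the moment cannot be lowered, whatever the estimator (Proposition \ref{sharp}).
\end{enumerate}
These results concern a new estimator, and they do not cover the censoring model of Lopez et al.\ (2013). The estimator is a one-step version of the generalized method of moments (Hansen, 1982). Reaching a bound through a growing set of instruments is an idea of Chamberlain (1987) and Newey (1990). We also borrow trigonometric instruments from Bierens (1982), density weighting from Powell et al.\ (1989), and Le Cam's discretization of the preliminary estimator. Our treatment of Kaplan--Meier integrals adapts the martingale arguments of Gill (1983), Efron and Johnstone (1990) and Akritas (2000).

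Section \ref{secmodel} defines the estimators. Section \ref{seccons} gives the rate of the preliminary one. Section \ref{secas} contains the bound and the main theorem, and Section \ref{seccomp} compares variances. Technical proofs are in Section \ref{secapp}.

\section{Model assumptions and methodology}\label{secmodel}

Write $X=(X^{(1)},Z^\top)^\top\in\mathbb R^d$ with $d\ge2$, $\theta=(1,\beta^\top)^\top$, $U_\beta=\theta^\top X$ and $U=U_{\beta_0}$. The model is
\begin{equation}\label{model}
Y=f(U)+\varepsilon,\qquad E[\varepsilon\mid X]=0,
\end{equation}
where $\beta_0$ is interior to a known compact set $B$. Let $F,G,H$ be the distribution functions of $Y,C,T$, and let a bar denote a survival function. The Kaplan--Meier estimators are $\bar F_n,\bar G_n$, and $\bar H_n$ is the empirical version of $\bar H$.

The law of $(X,Y,C)$ is $P$. We write $P^0$, with expectation $E^0$, for the law under which $(X,Y)$ and $C$ keep their distributions but are independent. Empirical means are written $P_n$, the norm of $L^2(P)$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm of a vector or matrix. The constant $c$ may change from line to line, and $0/0=0$.

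\subsection{Estimating the distribution function}

\begin{assum}\label{a1}
$Y$ and $C$ are independent, $P(Y\le C\mid X,Y)=P(Y\le C\mid Y)$, and $P(Y=C)=0$.
\end{assum}

The first two conditions say exactly that $(Y,C)$ and $(X,Y,\delta)$ each have the same law under $P$ as under $P^0$. We call (\ref{model}) with Assumption \ref{a1} \emph{model (S)}. The submodel in which $P=P^0$ is \emph{model (I)}.

\begin{assum}\label{a2}
$E[(1+Y^2)/\bar G(Y-)]<\infty$.
\end{assum}

Put $\omega=\delta/\bar G(T-)$ and $\Psi=\omega(1+|T|)$, so that $E\Psi^2<\infty$. Replacing $\bar G$ by $\bar G_n$ gives $\hat\omega$ and $\hat\Psi$. Lopez (2009) assumes $E[Y^4/\bar G(Y-)^3]<\infty$. This implies Assumption \ref{a2}, except possibly when the right endpoint of $F$ is exactly zero.

Let $\Lambda$ be the cumulative hazard of $C$, and $M(t)=(1-\delta)\1_{T\le t}-\int_{-\infty}^t\1_{T\ge s}\,d\Lambda(s)$. The Kaplan--Meier integral of $\phi(x,y)$ is $P_n[\hat\omega\phi(X,T)]$. By Lemma \ref{km}, its influence function is
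\[
A\phi=\omega\phi(X,T)-E\phi(X,Y)+\int\frac{Q_\phi}{\bar H}\,dM,\qquad Q_\phi(t)=E[\phi(X,Y)\1_{Y>t}].
\]

\textbf{Moment conditions.} For bounded $a=a(X)$ and $b=b(X)$,
\[
E[a\{\omega T-f(U)\}]=0,\qquad E[b(\omega-1)]=0 .
\]
When $\omega$ is estimated, the sum of these two moments has influence function
\[
D(a,b)=\omega(aT+b)-\{af(U)+b\}+\int\frac{Q_\phi}{\bar H}\,dM,\qquad \phi(x,y)=a(x)y+b(x).
\]
SD and WLS each tie $b$ to $a$ in a fixed way. We shall choose the two functions separately.

In model (I) there are further conditions, of the type used by Gehan (1965). For bounded $g$, the kernel
\[
k_g(O_1,O_2)=(1-\delta_1)\1_{T_2\ge T_1}\{g(X_1,T_1)-g(X_2,T_1)\}
\]
has mean zero. The sum of its two Hoeffding projections is
\[
R(g)=\int\bar H(t-)\{g(X,t)-\bar g(t)\}\,dM(t),\qquad \bar g(t)=E[g(X,t)\mid Y\ge t].
\]

\subsection{Eliminating and estimating the link}

Fix $\beta$ and $h>0$. Let $I_l=[lh,(l+1)h)$, and $q(u)=(1,u/h-l)^\top$ for $u\in I_l$. With $q=q(U_\beta)$, put
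\[
\hat\Gamma_l=h^{-1}P_n[qq^\top\1_{U_\beta\in I_l}],\qquad \hat\gamma_l(a)=h^{-1}P_n[qa\1_{U_\beta\in I_l}].
\]
On $\{U_\beta\in I_l\}$ define
\[
a^\bullet=\det(\hat\Gamma_l)\,a-q^\top\adj(\hat\Gamma_l)\hat\gamma_l(a),
\]
where $\adj$ is the adjugate. This is a weighted residual from a linear fit within each bin. Replacing $P_n$ by $E$ defines $\Gamma_l$, $\gamma_l(a)$ and $a^\circ$. For every function $\ell$ that is affine on each bin,
\begin{equation}\label{orth}
P_n[a^\bullet\ell(U_\beta)]=0,\qquad E[a^\circ\ell(U_\beta)]=0 .
\end{equation}
Our basic statistic and its population counterpart, both linear in $a$, are
\[
m_n(a;\beta,h)=P_n[a^\bullet\hat\omega T],\qquad m(a;\beta,h)=E[a^\circ f(U)].
\]

Estimates of $f$ and $f'$ are needed only to choose instruments and weights. Use the preliminary estimate $\tilde\beta$ defined below and bins of width $\kappa=1/\log n$. With $\hat\gamma_l=\hat\gamma_l(\hat\omega T)$, set on $I_l$
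\[
\hat f_0=\frac{(\hat\gamma_l)_1}{\max\{(\hat\Gamma_l)_{11},\kappa\}},\qquad
\hat f_1=\frac{\{\adj(\hat\Gamma_l)\hat\gamma_l\}_2}{\kappa\max(\det\hat\Gamma_l,\kappa)} .
\]

\subsection{Estimation of the single-index parameter}

Let $b_1,b_2,\dots$ enumerate the functions $\cos(\lambda^\top x)$ and $\sin(\lambda^\top x)$, $\lambda\in\mathbb Q^d$. Let $g_1,g_2,\dots$ be the analogous functions of $(x,t)$.

\textbf{Preliminary estimate.} Let $s_n=\lfloor\frac12\log_2n\rfloor$, and let $\beta^{[s]}$ be $\beta$ rounded down to $2^{-s}\mathbb Z^{d-1}$. For a sequence $(x_j)$ put $|x|_*=\sum_{j\le n}2^{-j}\min(1,|x_j|)$. Define
\[
\mathcal Q_n(\beta)=\max_{0\le s\le s_n}2^s|m_n^s(\beta)|_*,\qquad m_n^s(\beta)=\big(m_n(b_j;\beta^{[s]},2^{-s})\big)_{j\ge1}.
\]
This depends on $\beta$ only through $\beta^{[s_n]}$. Let $\tilde\beta$ minimize it over the finite set $\{\beta^{[s_n]}:\beta\in B\}$.

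\textbf{Final estimate.} Choose an integer $K\ge1$. The instruments are
\[
\hat\alpha_j=Z^{(j)}\tanh\hat f_1(U_{\tilde\beta})\quad(1\le j<d),\qquad \hat\alpha_{d-1+j}=b_j\quad(1\le j\le K).
\]
Their residuals $\hat\alpha_j^\bullet$ are computed at $(\tilde\beta,n^{-1/2})$. With $\chi(u)=\min\{1,(u-1)_+\}$, estimate $D(a,b)$ at observation $i$ by
\[
\hat D_i(a,b)=\frac{\hat\omega_i(a_iT_i+b_i)}{\max(1,\kappa\hat\Psi_i)}-\{a_i\hat f_0(U_{\tilde\beta,i})+b_i\}+\int\chi\Big(\frac{\bar H_n}{\kappa}\Big)\frac{\hat Q}{\bar H_n}\,d\hat M_i .
\]
In this display $a_i=a(X_i)$, $b_i=b(X_i)$, $\hat Q(t)=P_n[\hat\omega(aT+b)\1_{T>t}]$, and $\hat M_i$ uses the Nelson--Aalen estimator of $\Lambda$.

Form vectors $\mathbf m_n,\hat\xi_i$ and a matrix $\hat J$ from the table below. The first line is used for $j\le d-1+K$, and the line of the chosen model for $j\le K$.
\[
\begin{array}{llll}
&\text{entry of }\mathbf m_n&\text{entry of }\hat\xi_i&\text{row of }\hat J\\ \hline
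&m_n(\hat\alpha_j;\tilde\beta,n^{-1/2})&\hat D_i(\hat\alpha_j^\bullet,0)&P_n[\hat\alpha_j^\bullet\hat f_1(U_{\tilde\beta})Z^\top]\\
\text{(S)}&P_n[(\hat\omega-1)(b_j-P_nb_j)]&\hat D_i(0,b_j-P_nb_j)&0\\
\text{(I)}&n^{-2}\sum_{i,l}k_{g_j}(O_i,O_l)&n^{-1}\sum_l\{k_{g_j}(O_i,O_l)+k_{g_j}(O_l,O_i)\}&0
\end{array}
\]
With $\hat\Sigma=P_n[\hat\xi\hat\xi^\top]$ and $\hat W=(\hat\Sigma+K^{-1}\mathrm{Id})^{-1}$, define
\begin{equation}\label{est}
\hat L=(\hat J^\top\hat W\hat J)^{-1}\hat J^\top\hat W,\qquad \hat\beta=\tilde\beta+\hat L\mathbf m_n,\qquad \hat V=\hat L\hat\Sigma\hat L^\top .
\end{equation}
If the inverse does not exist, put $\hat L=0$.

\section{Consistent estimation of $\theta_0$}\label{seccons}

\textbf{Assumptions on the regression model.}

\begin{assum}\label{a3}
$X$ is bounded, each $U_\beta$ with $\beta\in B$ has a bounded density $p_\beta$, and $f$ is absolutely continuous.
\end{assum}

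We extend $f$ to an absolutely continuous function on $\mathbb R$ with compact support. Put
\[
\nabla=f'(U)(Z-E[Z\mid U]),\qquad w=p_{\beta_0}(U)^2/12 .
\]

\begin{assum}\label{a4}
For $\beta\in B\setminus\{\beta_0\}$, $f(U)$ is not almost surely a function of $U_\beta$. For $e\ne0$, $P(e^\top\nabla\ne0)>0$.
\end{assum}

These are the usual global and local identifiability conditions.

\begin{theorem}\label{pilot}
Under Assumptions \ref{a1}--\ref{a4}, $\tilde\beta-\beta_0=O_P(n^{-1/2})$.
\end{theorem}

\begin{proof}
Take $\check\beta\in B$ with $\check\beta^{[s_n]}=\tilde\beta$, and let $m^s$ be the population version of $m_n^s$. Fix $\eta>0$ and the events $\mathcal E_n$ of Lemma \ref{km}. If $|\beta-\beta_0|\le\varrho2^{-s}$ and $s\le s_n$, Lemma \ref{expand} gives
\begin{equation}\label{noise}
2^s|m^s(\beta)|_*\le c,\qquad E\big[\1_{\mathcal E_n}2^s|m_n^s(\beta)-m^s(\beta)|_*\big]\le c(2^sn^{-1/2}+n^{-1/10}),
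\end{equation}
where $c$ depends on $\varrho$ and $\eta$. Summing over $s$ shows that $\mathcal Q_n(\beta_0)=O_P(1)$. So there is $\bar c$ such that $\mathcal Q_n(\check\beta)\le\bar c$ with probability at least $1-\eta$.

\textbf{Step 1: points far from $\beta_0$.} Let $\beta_1\in B\setminus\{\beta_0\}$. If $h\to0$ and $|\beta-\beta_1|=O(h)$, Lemma \ref{limit} gives
\[
m(b_j;\beta,h)\to\tfrac1{12}E\big[b_j\,p_{\beta_1}(U_{\beta_1})^2\{f(U)-E[f(U)\mid U_{\beta_1}]\}\big].
\]
By Assumption \ref{a4} and uniqueness of Fourier transforms, this is nonzero for some $j$. Hence there is $s$ such that, for large $n$, $2^s|m^s(\beta)|_*>\bar c+1$ whenever $|\beta-\beta_1|<2^{-s}$.

Finitely many such balls cover $\{\beta\in B:|\beta-\beta_0|\ge\epsilon\}$, and they involve finitely many grid points. Applying (\ref{noise}) to these points gives $\limsup P(|\check\beta-\beta_0|\ge\epsilon)\le2\eta$ for each $\epsilon>0$.

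\textbf{Step 2: points near $\beta_0$.} By Lemmas \ref{limit} and \ref{expand}(i),
\[
m(b_j;\beta,h)=-E[b_jw\nabla^\top](\beta-\beta_0)+o(h),
\]
uniformly over $|\beta-\beta_0|\le3\varrho h$, for each fixed $j$ and $\varrho$. By Assumption \ref{a4} there are $j_0$ and $c_1>0$ with $\sum_{j\le j_0}2^{-j}|E[b_jw\nabla^\top]e|\ge c_1|e|$ for all $e$.

Fix $\varrho\ge2\sqrt d$ with $c_1\varrho/4>\bar c+1$. On the shell $\varrho2^{-s}\le|\beta-\beta_0|<2\varrho2^{-s}$ we have $\varrho/2\le2^s|\beta^{[s]}-\beta_0|\le3\varrho$. So there is $s_1$ such that $2^s|m^s(\beta)|_*>\bar c+1$ on every shell with $s\ge s_1$.

On each shell $\beta^{[s]}$ takes a bounded number of values. By (\ref{noise}) and Markov's inequality, the probability that $\check\beta$ lies in a shell with $s_1\le s\le s_n-k$ is at most $2\eta+c2^{-k}+o(1)$. With Step 1,
\[
\limsup P(|\check\beta-\beta_0|\ge\varrho2^{k-s_n})\le4\eta+c2^{-k}.
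\]
Choose $k$ large to conclude.
\end{proof}

The exponent in Assumption \ref{a2} is sharp, even for a linear link and independent censoring.

\begin{proposition}\label{sharp}
Let $1<r<2$. For every sequence of estimators $\beta_n^\dagger$ there is a law in model (I), satisfying Assumptions \ref{a3} and \ref{a4} and $E\Psi^r<\infty$, under which $\sqrt n(\beta_n^\dagger-\beta_0)$ is not bounded in probability.
\end{proposition}

\begin{proof}
Take $d=2$ and $\eta>0$ with $(r-1)(1+\eta)^2<1$. Let $X^{(1)}$, $Z$, $Y_0$, $C$ be independent. The first two are uniform on $[1,1+\eta]$ and $[0,1]$. The last two are exponential with rates $1$ and $1+\eta$. For $\iota\in\{0,1\}^{\mathbb N}$ put
\[
Y=X^{(1)}Y_0+Z\sum_{k\ge1}\iota_kk^{-2}\1_{Y_0>k}.
\]
Then (\ref{model}) holds with $f(u)=u$ and $\beta_0=\sum_k\iota_kd_k$, where $d_k=k^{-2}e^{-k}$. Assumptions \ref{a3} and \ref{a4} hold with $B=[-1,1]$. Since $Y\le(1+\eta)Y_0+2$, we have $E\Psi^r<\infty$.

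Changing $\iota_k$ moves $\beta_0$ by $d_k$. It alters an observation only if $Y_0>k$ and $C>k$, which has probability $e^{-(2+\eta)k}$. For $n_k=\lceil e^{(2+\eta/2)k}\rceil$, the two samples therefore coincide with probability $1-o(1)$. Averaging over independent fair bits $\iota_k$, the probability that $|\beta^\dagger_{n_k}-\beta_0|\ge d_k/2$ is at least $1/2-o(1)$. By Fatou's lemma there is one $\iota$ for which its upper limit is at least $1/2$. Finally, $\sqrt{n_k}\,d_k\to\infty$.
\end{proof}

\section{Asymptotic normality and efficiency}\label{secas}

\subsection{The information bound}

Consider the random variables
\begin{equation}\label{class}
D(a,b)\ \text{ in model (S)},\qquad D(a,0)+R(g)\ \text{ in model (I)},
\end{equation}
with $a,b,g$ bounded and $E[a\mid U]=0$. Let $\mathcal N$ be the $L^2(P)$-closure of those with $E[af'(U)Z]=0$. Let $\mathcal G$ be the closure of the $(d-1)$-vectors of such variables with $E[af'(U)Z^\top]=\mathrm{Id}$. By Assumption \ref{a4}, a matrix multiple $a^\dagger$ of $\tanh\{f'(U)\}(Z-E[Z\mid U])$ meets this constraint.

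Thus $\mathcal G$ is a nonempty closed affine space with direction $\mathcal N^{d-1}$. Let $\psi^*$ be its element of smallest norm, and $V=E[\psi^*\psi^{*\top}]$. We write $V_S$ or $V_I$ to specify the model. The coordinates of $\psi^*$ are orthogonal to $\mathcal N$, so
\begin{equation}\label{pyth}
E[\psi\psi^\top]=V+E[(\psi-\psi^*)(\psi-\psi^*)^\top],\qquad\psi\in\mathcal G .
\end{equation}

In Lopez (2009), $f'$ is bounded and a trimming indicator $\mathsf t(U)$ is used. Put $a=E[\mathsf t\nabla\nabla^\top]^{-1}\mathsf t\nabla$. With the gradient and trimming factors written out, the influence functions of his estimators are
\begin{equation}\label{lopez}
D(a,-af(U))\ \text{ for WLS},\qquad D(a,0)\ \text{ for SD}.
\end{equation}
Both belong to $\mathcal G$, so $V_S\le V_{WLS}$ and $V_S\le V_{SD}$ in the matrix order. If $P=P^0$, Lemma \ref{struct} shows that $D(0,b)$ is a limit of variables $R(g)$, so $V_I\le V_S$.

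\textbf{Assumptions for efficiency.}

\begin{assum}\label{a5}
There is $c_0>0$ such that the following hold almost surely.
\begin{itemize}
\item[(a)] $\int f'^2<\infty$, $E[\Psi^2\mid X]\le1/c_0$, and $E[|\varepsilon|\mid X]\ge c_0$.
\item[(b)] In model (S) only: $P$ has a density $dP/dP^0\ge c_0$, and $P(\delta=0\mid X)\ge c_0$. Also, the product of the laws of $X$ and $Y$ is absolutely continuous with respect to their joint law.
\end{itemize}
\end{assum}

Part (b) keeps $P$ away from the boundary of model (S). It allows $C$ to depend on $X$.

\begin{theorem}\label{bound}
Under Assumptions \ref{a1}--\ref{a5}, in either model, $\mathcal G$ is the set of gradients of $\beta$ relative to the submodels (\ref{path}) below, and $\psi^*$ is the efficient influence function. Hence the limit law of every regular estimator is the convolution of $N(0,V)$ with some distribution.
\end{theorem}

The proof is in Section \ref{secbound}.

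\subsection{Attaining the bound}

\begin{theorem}\label{main}
Suppose Assumptions \ref{a1}--\ref{a4} hold, in model (S) or in model (I). Let $\hat\beta$ be the estimator (\ref{est}) for that model.
\begin{itemize}
\item[(i)] For every fixed $K\ge1$ there is $\psi_K\in\mathcal G$, with covariance $V_K$, such that
\[
\sqrt n(\hat\beta-\beta_0)=\sqrt nP_n\psi_K+o_P(1)\Rightarrow N(0,V_K),\qquad\hat V=V_K+o_P(1).
\]
Moreover, $V_K\to V$ as $K\to\infty$.
\item[(ii)] If Assumption \ref{a5} also holds and $K=K_n\to\infty$ with $K_n\le\log n$, then
\[
\sqrt n(\hat\beta-\beta_0)=\sqrt nP_n\psi^*+o_P(1)\Rightarrow N(0,V),\qquad\hat V=V+o_P(1).
\]
In particular, $\hat\beta$ is regular and semiparametrically efficient.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{pilot}, with probability close to one $\tilde\beta$ lies among a bounded number of grid points within $O(n^{-1/2})$ of $\beta_0$. It therefore suffices to replace $\tilde\beta$ by an arbitrary deterministic sequence $\beta_n=\beta_0+O(n^{-1/2})$, and to obtain limits that do not depend on this sequence. Call a quantity \emph{negligible} if it is $O_P(n^{-\epsilon})$ for some $\epsilon>0$. A negligible quantity times a power of $\log n$ is negligible.

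\textbf{Step 1: deterministic weights.} Let $f_{0n},f_{1n}$ be the population versions of $\hat f_0,\hat f_1$, computed at $\beta_0$. Let $\alpha_j$ be $\hat\alpha_j$ with $f_{1n}$ in place of $\hat f_1$. With $\phi=ay+b$, put
\[
D_n(a,b)=\frac{\omega(aT+b)}{\max(1,\kappa\Psi)}-\{af_{0n}(U)+b\}+\int\chi\Big(\frac{\bar H}{\kappa}\Big)\frac{Q_\phi}{\bar H}\,dM .
\]
Lemmas \ref{km} and \ref{plug} and the martingale isometry give
\begin{equation}\label{Dbound}
\|D(a,b)\|+\|D_n(a,b)\|\le c\|\Psi(|a|+|b|)\|.
\end{equation}
By dominated convergence, $D_n(a,b)\to D(a,b)$ in $L^2$ whenever the right side is finite.

Let $\xi_n$ have entries $D(\alpha_j^\circ,0)$, followed by $D(0,b_j-Eb_j)$ or $R(g_j)$ according to the model. Let $\tilde\xi_n$ be the same vector with $D_n$ in place of $D$. Put $\Sigma_n=E[\tilde\xi_n\tilde\xi_n^\top]$. Let $J_n$ have rows $E[\alpha_j^\circ f_{1n}(U)Z^\top]$, followed by zeros.

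By Lemmas \ref{limit} and \ref{plug}, each $\alpha_j^\circ$ converges boundedly in probability to $w(\alpha-E[\alpha\mid U])$. Here $\alpha$ is $Z^{(j)}\tanh f'(U)$ or the corresponding trigonometric function. So each fixed entry of $\xi_n$ and $\tilde\xi_n$ has a common $L^2$ limit, and each row of $J_n$ has a limit. Call these limits $\xi$ and $J$. The first $d-1$ rows of $J$ form the positive definite matrix $E[wf'(U)\tanh\{f'(U)\}\Var(Z\mid U)]$.

Define $L_n$ from $(J_n,\Sigma_n)$ as in (\ref{est}). All matrices and inverses involved are bounded by powers of $\log n$. Lemma \ref{plug} thus shows that $\hat L-L_n$ and $\hat V-L_n\Sigma_nL_n^\top$ are negligible. By the Gauss--Markov identity, $L_n$ minimizes
\[
\mathsf q_n(L)=\|L\tilde\xi_n\|^2+|L|^2/K\quad\text{subject to}\quad LJ_n=\mathrm{Id},
\]
and every feasible $L$ satisfies
\begin{equation}\label{gm}
\mathsf q_n(L-L_n)=\mathsf q_n(L)-\mathsf q_n(L_n).
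\end{equation}
Write
\[
\psi_n=L_n\xi_n=D(\mathbf a_n,\mathbf b_n)+R(\mathbf g_n),\qquad\tilde\psi_n=L_n\tilde\xi_n .
\]
Here $\mathbf g_n=0$ in model (S), $\mathbf b_n=0$ in model (I), $E\mathbf b_n=0$, and $E[\mathbf a_nf_{1n}(U)Z^\top]=\mathrm{Id}$.

\textbf{Step 2: approximating $\psi^*$.} For each $\epsilon>0$ there is a matrix $L^\epsilon$ with finitely many nonzero columns such that
\[
L^\epsilon J=\mathrm{Id},\qquad\|L^\epsilon\xi-\psi^*\|\le\epsilon .
\]
To see this, start from an element of $\mathcal G$ near $\psi^*$ with bounded $a,b,g$. Since $w>0$, we may approximate $a$ by $a\1_{w>1/k}$. This equals $w(\alpha-E[\alpha\mid U])$ for the bounded function $\alpha=a\1_{w>1/k}/w$.

By the Lusin and Stone--Weierstrass theorems, $\alpha$ and $b$ are bounded limits in probability of combinations of the $b_j$. Centering $b$ has no effect, since $D(0,1)=0$. The $g_j$ span a dense subspace of $L^2$ of any finite measure, which handles $R(g)$. By (\ref{Dbound}), the influence function and $E[af'(U)Z^\top]$ converge along these approximations. Multiplying by a matrix that tends to $\mathrm{Id}$ restores the constraint.

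\textbf{Step 3: fixed $K$.} Here $L_n$ converges. So $\mathbf a_n$ and $\mathbf b_n$ are uniformly bounded, and $\psi_n,\tilde\psi_n$ tend in $L^2$ to some $\psi_K\in\mathcal G$ not depending on $(\beta_n)$. For large $K$, the minimizing property gives $\|\psi_K\|^2\le\|L^\epsilon\xi\|^2+|L^\epsilon|^2/K$. By (\ref{pyth}), $\psi_K\to\psi^*$ as $K\to\infty$.

\textbf{Step 4: growing $K$.} Assume the conditions of (ii). We show that $(\mathbf a_n,\mathbf b_n)$ converges in $L^2$, and that $\psi_n,\tilde\psi_n\to\psi^*$.

First we prove a coercivity bound. Let $\psi=D_n(a,b)+R(g)$ be a linear combination of the entries of $\tilde\xi_n$. For large $n$,
\begin{equation}\label{coer}
\|a\|+\|b\|\le c\|\psi\| .
\end{equation}
To prove it, let
\begin{equation}\label{sigma}
\sigma=\frac{\operatorname{sgn}\varepsilon-E[\operatorname{sgn}\varepsilon\mid X]}{E[|\varepsilon|\mid X]} .
\end{equation}
This is bounded, with $E[\sigma\mid X]=0$ and $E[\sigma\varepsilon\mid X]=1$. Integrals against $M$ have zero $P^0$-mean given $(X,Y)$, and $E[\Psi\1_{\kappa\Psi>1}\mid X]\le\kappa/c_0$. Hence
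\[
|E^0[\psi\sigma\mid X]-a|\le c\kappa(|a|+|b|).
\]
Since $P\ge c_0P^0$, we get $\|a\|\le c\|\psi\|+c\kappa(\|a\|+\|b\|)$. This suffices in model (I), where $b=0$. In model (S), on $\{\delta=0\}$, $\psi$ is a function of $T$ minus $af_{0n}(U)+b$. Inequality (\ref{add}) below and $Eb=0$ give $\|b\|\le c\|\psi\|+c\|a\|$. This proves (\ref{coer}).

The matrices $L_n^\epsilon=(L^\epsilon J_n)^{-1}L^\epsilon$ are feasible for large $n$, and $\mathsf q_n(L_n^\epsilon)\to\|L^\epsilon\xi\|^2$. So $\tilde\psi_n$ is bounded in $L^2$, and by (\ref{coer}) so are $\mathbf a_n$ and $\mathbf b_n$. By (\ref{Dbound}), $\psi_n-\tilde\psi_n$ is bounded in $L^2$.

This difference also tends to zero in probability. Indeed, the truncation at $\kappa\Psi=1$ and the factor $\chi$ almost surely have no effect for large $n$, and $\mathbf a_n\{f(U)-f_{0n}(U)\}\to0$ in $L^1$. Hence $\psi_n-\tilde\psi_n\to0$ weakly.

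Lemma \ref{plug} gives $E[\mathbf a_nf'(U)Z^\top]\to\mathrm{Id}$. For Lipschitz $\ell$, (\ref{orth}) gives $E[\mathbf a_n\ell(U)]=O(n^{-1/2})$. By (\ref{grad}) below, every weak limit point of $\psi_n$ is a gradient, and so belongs to $\mathcal G$. Therefore $\liminf\|\tilde\psi_n\|\ge\|\psi^*\|$. Now (\ref{gm}) and (\ref{pyth}) yield
\[
\limsup\mathsf q_n(L_n^\epsilon-L_n)\le\|L^\epsilon\xi\|^2-\|\psi^*\|^2\le\epsilon^2 .
\]
As $\epsilon$ is arbitrary, $\tilde\psi_n\to\psi^*$ in $L^2$. By (\ref{coer}), $(\mathbf a_n,\mathbf b_n)$ is eventually within $c\epsilon$ of a convergent sequence, for each $\epsilon$. It is therefore Cauchy in $L^2$. Then (\ref{Dbound}) and Assumption \ref{a5}(a) give $\psi_n-\tilde\psi_n\to0$ in $L^2$.

\textbf{Step 5: conclusion.} Lemmas \ref{km} and \ref{expand} and a union bound show that $\sqrt n|\mathbf m_n|$ is at most a power of $\log n$ in probability. Each of three replacements changes $\sqrt n\,\mathbf m_n$ negligibly:
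\begin{itemize}
\item $\hat\alpha_j$ by $\alpha_j$. The difference combines the $O(\log n)$ statistics $m_n(Z^{(j)}\1_{U_{\beta_n}\in I_l};\beta_n,n^{-1/2})$, over the bins of width $\kappa$, with negligible coefficients.
\item $P_nb_j$ by $Eb_j$. The change in the entry is $(P_nb_j-Eb_j)(P_n\hat\omega-1)$.
\item The double sums by $P_nR(g_j)$. The kernels are uniformly bounded, so each Hoeffding remainder has $L^2$ norm $O(n^{-1})$.
\end{itemize}
(The first replacement also justifies the bound on $\mathbf m_n$ for the random instruments.) We may thus replace $\hat L$ by $L_n$ and apply Lemmas \ref{km} and \ref{expand}(iii) to the resulting linear combinations. Steps 3 and 4 supply their hypotheses. We obtain
\[
\hat\beta-\beta_0=P_n\psi_n+\big(\mathrm{Id}-E[\mathbf a_nf'(U)Z^\top]\big)(\beta_n-\beta_0)+o_P(n^{-1/2}).
\]
The matrix in parentheses tends to zero by Lemma \ref{plug}. The centered variables $\psi_n$ converge in $L^2$ to $\psi_K$ or $\psi^*$, which gives both expansions. The limit of $\hat V$ follows from that of $\tilde\psi_n$. Regularity and efficiency follow from Theorem \ref{bound} and Lemma 25.23 of van der Vaart (1998).
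\end{proof}

\section{Comparison of the estimators}\label{seccomp}

We compare exact asymptotic variances at laws with $P=P^0$, where both bounds are defined. For a positive function $v=v(X)$, put
\[
\mathcal I(v)=E\big[f'(U)^2(Z-\mu_v)(Z-\mu_v)^\top/v\big],\qquad\mu_v=E[Z/v\mid U]/E[1/v\mid U].
\]
Write $\bar F(t\mid X)=P(Y>t\mid X)$.

\begin{proposition}\label{explicit}
Let $P=P^0$ and let Assumptions \ref{a1}--\ref{a5} hold.
\begin{itemize}
\item[(i)] $V_I=\mathcal I(v_I)^{-1}$, where
\[
v_I=\Var(Y\mid X)+\int\bar F(t\mid X)\Var(Y\mid Y>t,X)\,d(1/\bar G)(t).
\]
\item[(ii)] Suppose also that $Y$ and $X$ are independent given $U$. Put
\[
v(y)=\Var(Y\mid U)+E\Big[(Y-y)^2\frac{G(Y-)}{\bar G(Y-)}\Bigm|U\Big],
\]
with minimizer $y^*=y^*(U)$ and minimum $v_S$. Then $V_S=\mathcal I(v_S)^{-1}$, and
\[
v_S-v_I=\int\bar F(t\mid U)\{E[Y\mid Y>t,U]-y^*\}^2\,d(1/\bar G)(t).
\]
The WLS and SD variances are $E[aa^\top v(f(U))]$ and $E[aa^\top v(0)]$, with $a$ as in (\ref{lopez}). If $G(Y-)$ is almost surely nondegenerate given $U$, then $V_{WLS}-V_S$ is positive definite.
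\end{itemize}
\end{proposition}

Part (i) is the formula one expects from Robins and Rotnitzky (1992). Its proof uses the transformation of Rubin and van der Laan (2007).

\begin{proof}
(i) Let $\zeta$ be $A\phi$ for $\phi=y$, computed conditionally on $X$:
\[
\zeta=\omega T-f(U)+\int\frac{E[Y\mid Y>t,X]}{\bar G(t)}\,dM(t).
\]
By (\ref{rep}) and (\ref{nu}) applied given $X$, we have $E[\zeta\mid X,Y]=\varepsilon$, $E[\zeta\mid X,C]=0$ and $E[\zeta^2\mid X]=v_I$. The martingale in (\ref{rep}) has no jump in common with $M$, so $\zeta$ is conditionally orthogonal to every $\int g(X,t)\,dM(t)$.

With $a=\mathcal I(v_I)^{-1}f'(U)(Z-\mu_{v_I})/v_I$, the variable $a\zeta$ is a gradient. Since $D(a_1,0)+R(g)-a_1\zeta$ is an integral against $M$,
\[
E[a\zeta\{D(a_1,0)+R(g)\}]=E[aa_1v_I].
\]
This vanishes when $E[a_1\mid U]=0$ and $E[a_1f'(U)Z]=0$. Hence $a\zeta=\psi^*$.

(ii) If $E[a\mid U]=0$ and $y$ is a function of $U$, then $Q_\phi=0$ for $\phi=a(Y-y)$. So $D(a,-ay)=a\zeta_y$, where $\zeta_y=\omega(T-y)-\{f(U)-y\}$ has conditional variance $v(y)$. This gives the WLS and SD variances.

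By Assumption \ref{a5}, $y^*$ is bounded, and minimality gives $E[\zeta_{y^*}(\omega-1)\mid X]=0$. Take $a=\mathcal I(v_S)^{-1}\nabla/v_S$, so that $a\zeta_{y^*}$ is a gradient. Now
\[
D(a_1,b_1)=a_1\zeta_{y^*}+(b_1+a_1y^*)(\omega-1)+\text{a function of }(T,\delta),
\]
and $E[a\mid U,T,\delta]=0$. Thus $E[a\zeta_{y^*}D(a_1,b_1)]=E[aa_1v_S]$, which vanishes under the same constraints. Hence $a\zeta_{y^*}=\psi^*$.

The formula for $v_S-v_I$ follows from $G(Y-)/\bar G(Y-)=\int\1_{t<Y}\,d(1/\bar G)(t)$. Finally, the derivative of $v$ at $f(U)$ is $-2\Cov\{Y,1/\bar G(Y-)\mid U\}$, which is negative under the last condition. So $v(f(U))>v_S$ almost surely. For $a$ as in (\ref{lopez}), $E[aa^\top v_S]\ge V_S$ by (\ref{pyth}), and the last claim follows.
\end{proof}

\textbf{An example.} Let $Y$ be exponential given $X$, with mean $f(U)$ bounded away from zero. Let $C$ be exponential with rate $\lambda$, and put $\varpi=\lambda f(U)$. The conditional censoring probability is $\varpi/(1+\varpi)$.

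The fourth moment condition of Lopez (2009) requires $\varpi<1/3$, that is, less than $25\%$ censoring. Our moment conditions hold whenever $\sup\varpi<1$, so any level below $50\%$ is allowed. In units of $f(U)^2/(1-\varpi)^3$, direct integration gives
\[
\begin{array}{lcccc}
&v_I&v_S&v(f(U))\ \text{(WLS)}&v(0)\ \text{(SD)}\\ \hline
&(1-\varpi)^2&1-\varpi+\varpi^2&1+\varpi^2&1+3\varpi-3\varpi^2+\varpi^3\\
\text{ratio to }v_S\text{ at }\varpi=1/4&0.69&1&1.31&1.94
\end{array}
\]
These differences come from censoring alone, and would remain if WLS and SD were optimally weighted for heteroscedasticity. We make no claim about finite-sample performance.

\section{Appendix}\label{secapp}

\subsection{Some results on Kaplan--Meier integrals}

Put $\lambda_n(t)=\min\{1,(n\bar H(t-))^{-2/5}\}$. Note that $\lambda_n(T)\to0$ almost surely.

\begin{lemma}\label{km}
Under Assumptions \ref{a1} and \ref{a2}, let $\|\omega\phi\|<\infty$. Then $\|A\phi\|\le\|\omega\phi\|$ and $E^0[A\phi\mid C]=0$. For each $\eta>0$ there are a constant $c$ and events $\mathcal E_n$ of probability at least $1-\eta$, not depending on $\phi$, such that
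\begin{align}
E\big[\1_{\mathcal E_n}P_n|\hat\Psi-\Psi|\big]&\le cn^{-2/5},\label{km1}\\
\sqrt n\,E\big[\1_{\mathcal E_n}|P_n(\hat\omega\phi)-E\phi-P_nA\phi|\big]&\le c\|\omega\phi\lambda_n(T)\|.\label{km2}
\end{align}
\end{lemma}

\begin{proof}
Only $(T,\delta,\delta X)$ is involved, so we may work under $P^0$. Let $T_{(n)}$ be the largest observation.

\textbf{The weights.} By Duhamel's equation, $\bar F_n/\bar F$ and $\bar G_n/\bar G$, stopped at $T_{(n)}$, are nonnegative martingales with mean one where the denominators are positive (Andersen et al., 1993, Section IV.3). Their suprema are therefore $O_P(1)$. Also $\sup_{t\le T_{(n)}}\bar H(t-)/\bar H_n(t-)=O_P(1)$ (Wellner, 1978). Since $\bar H_n=\bar F_n\bar G_n$, the ratio $\rho_n(t)=\bar G(t-)/\bar G_n(t-)$ is $O_P(1)$ uniformly in $t\le T_{(n)}$, as in Zhou (1991).

On the event where these ratios are bounded by a constant, the stopped martingale $\Xi=\bar G_n/\bar G-1$ satisfies
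\[
d\langle\Xi\rangle(t)=\frac{\bar G_n(t-)^2}{\bar G(t)^2}\,\frac{(1-\Delta\Lambda(t))\,d\Lambda(t)}{n\bar H_n(t-)}\le\frac{c\,d(1/\bar G)(t)}{n\bar F(t-)} .
\]
So $\langle\Xi\rangle(t-)\le c/(n\bar H(t-))$. By Lenglart's inequality, the probability that this event occurs and $|\Xi(t-)|>x2^{-2k/5}$ somewhere on $\{n\bar H(t-)\ge2^k\}$ is at most $cx^{-2}2^{-k/5}$. Sum over $k\ge0$, and note that $P\{\bar H(T_{(n)})>x/n\}\le e^{-x}$. We obtain events $\mathcal E_n$ on which
\[
|\rho_n(t)-1|\le c\lambda_n(t)\ \ (t\le T_{(n)}),\qquad\bar H(T_{(n)})\le c/n,\qquad\bar F_n(T_{(n)})\le c\bar F(T_{(n)}).
\]
As $P\{\bar H(T-)\le u\}\le u$, we have $\|\lambda_n(T)\|\le\sqrt5\,n^{-2/5}$. The Cauchy--Schwarz inequality gives (\ref{km1}).

\textbf{The integrals.} Use the filtration that reveals every $C_i$ at the start and $(X_i,Y_i)$ at time $Y_i$. Put $e=Q_\phi/\bar F$. The Doob martingale of $\phi(X,Y)$ is $N(t)=\phi\1_{Y\le t}+e(t)\1_{Y>t}$. Let $\nu(dt)=dE[N(t)^2]$. For every right half-line $\mathsf J$,
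\begin{equation}\label{nu}
\nu(\mathsf J)=P(Y\in\mathsf J)\Var(\phi\mid Y\in\mathsf J)\le E[\phi^2\1_{Y\in\mathsf J}].
\end{equation}
Hence $\int\ell\,d\nu\le E[\phi^2\ell(Y)]$ for nondecreasing $\ell\ge0$.

We have $dN(t)=\{\phi-e(t)\}\,d\1_{Y\le t}+\1_{Y\ge t}\,de(t)$. Integration by parts, applied to $e/\bar G$ and to $e\bar F_n$, gives
\begin{gather}
A\phi=\int\frac{\1_{T\ge t}}{\bar G(t-)}\,dN(t),\label{rep}\\
P_n(\hat\omega\phi)-E\phi=\frac1n\sum_i\int\frac{\1_{T_i\ge t}}{\bar G_n(t-)}\,dN_i(t)-\bar F_n(T_{(n)})e(T_{(n)}).\nonumber
\end{gather}
The first two assertions follow from (\ref{rep}) and (\ref{nu}).

On $\mathcal E_n$, the sum in the last display differs from $P_nA\phi$ by
\[
\frac1n\sum_i\int(\rho_n-1)\1_{|\rho_n-1|\le c\lambda_n}\frac{\1_{T_i\ge t}}{\bar G(t-)}\,dN_i(t).
\]
The integrands are predictable and the $N_i$ are orthogonal. So the second moment is at most
\[
\frac cn\int\frac{\lambda_n(t)^2}{\bar G(t-)}\,\nu(dt)\le\frac cn\|\omega\phi\lambda_n(T)\|^2 .
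\]
The boundary term is at most $c|Q_\phi(T_{(n)})|$ in absolute value. If $\bar H(t)\le c/n$, then $\lambda_n(T)$ is bounded below on $\{T>t\}$, and
\[
|Q_\phi(t)|\le\bar H(t)^{1/2}\|\omega\phi\1_{T>t}\|\le cn^{-1/2}\|\omega\phi\lambda_n(T)\| .
\]
This proves (\ref{km2}).
\end{proof}

The next lemma is a form of standard facts on censored data (Robins and Rotnitzky, 1992). We write a function of $O$ as $\psi=\delta\psi_1(X,T)+(1-\delta)\psi_0(X,T)$.

\begin{lemma}\label{struct}
Let $\psi(O)\in L^2(P^0)$ satisfy $E^0[\psi\mid X,Y]=E^0[\psi\mid C]=0$.
\begin{itemize}
\item[(i)] If $\psi_0$ does not depend on $x$, then $\psi=0$, $P^0$-almost surely.
\item[(ii)] In general, $\psi$ is an $L^2(P^0)$-limit of variables $R(g)$. Conversely, every $R(g)$ has these two zero conditional means.
\end{itemize}
\end{lemma}

\begin{proof}
The first condition reads
\begin{equation}\label{psi1}
\bar G(y-)\psi_1(x,y)=-\int_{s<y}\psi_0(x,s)\,dG(s).
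\end{equation}
(i) By (\ref{psi1}), $\psi_1$ is also free of $x$. Put $\ell(t)=E^0[\psi\1_{T\ge t}]$. Then
\[
0=E^0[\psi\1_{Y\ge t}]=\ell(t)+\bar F(t-)\int_{s<t}\psi_0\,dG,
\]
so $\psi_1(t)=\ell(t)/\bar H(t-)$. Exchanging $Y$ and $C$, which have no common atom, gives the same formula for $\psi_0$. Hence $\ell(t)=-\int_{s<t}\ell(s)\,dH(s)/\bar H(s-)$. Gronwall's lemma gives $\ell=0$.

(ii) Put $g(x,t)=\psi_0(x,t)+\bar G(t)^{-1}\int_{s\le t}\psi_0(x,s)\,dG(s)$. By (\ref{psi1}) and integration by parts, $\psi=\int g\,dM$. The martingale isometry gives $E^0\psi^2=\int g^2\,d\mu$ for the finite measure
\[
d\mu=\bar F(t\mid x)(1-\Delta\Lambda(t))\,dG(t)\,dP_X(x).
\]
Under $\mu$, the conditional mean of $g$ given $t$ is $\bar g(t)$.

Approximate $g$ in $L^2(\mu)$ by bounded $g_k$ vanishing where $\bar H(t-)<1/k$. Then $R(g_k/\bar H(\cdot-))\to\int(g-\bar g)\,dM$. Every $R(g)$ has zero mean given $(X,Y)$, as a martingale integral. It has zero mean given $C$, because $E[\{g(X,t)-\bar g(t)\}\1_{Y\ge t}]=0$. So the remainder $\int\bar g\,dM$ satisfies the hypotheses of (i) and vanishes.
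\end{proof}

\subsection{Proof of Theorem \ref{bound}}\label{secbound}

\textbf{Submodels.} Take $e\in\mathbb R^{d-1}$, a smooth compactly supported $\ell$, and bounded functions $u_1(X,Y)$, $u_2(C)$, $u_3(X,Y,C)$ with
\[
Eu_1=Eu_2=0,\qquad E[u_1\varepsilon\mid X]=0,\qquad E^0[u_3\mid X,Y,\delta]=E^0[u_3\mid Y,C]=0 .
\]
In model (I) take $u_3=0$. With $\sigma$ from (\ref{sigma}), define for small $\tau$
\begin{gather}
\Delta_\tau=(f+\tau\ell)(U_{\beta_0+\tau e})-f(U),\qquad\eta_\tau=\tau u_1+(1+\tau E[u_1\mid X])\Delta_\tau\sigma,\nonumber\\
dP_\tau=dP+\{(1+\eta_\tau)(1+\tau u_2)-1+\tau u_3\}\,dP^0.\label{path}
\end{gather}
The braces tend to zero uniformly and $dP^0/dP\le1/c_0$, so $P_\tau$ is a probability measure.

Under $P_\tau$, the laws of $(X,Y)$ and of $C$ have densities $1+\eta_\tau$ and $1+\tau u_2$ relative to the original ones. Thus $E_\tau[Y\mid X]=f(U)+\Delta_\tau$, which is a single-index model with parameter $\beta_0+\tau e$. Moreover, $dP_\tau-dP_\tau^0=dP-dP^0+\tau u_3\,dP^0$ has zero marginals on $(Y,C)$ and on $(X,Y,\delta)$. So $P_\tau$ stays in the censoring model.

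Continuity of translations in $L^2$ and boundedness of $p_{\beta_0}$ give $\Delta_\tau/\tau\to f'(U)e^\top Z+\ell(U)$ in $L^2$. The path is therefore differentiable in quadratic mean, with score
\[
\mathsf s=\big[u_1+\{f'(U)e^\top Z+\ell(U)\}\sigma+u_2+u_3\big]\,dP^0/dP .
\]
These scores form a linear space, and the observed scores are $E[\mathsf s\mid O]$. A gradient is a centered $\psi(O)\in L^2(P)^{d-1}$ with $E[\psi\mathsf s]=e$ for every path.

\textbf{Elements of $\mathcal G$ are gradients.} Let $\psi$ have the form (\ref{class}), where now $a,b\in L^2$ are unconstrained. Then $E^0[\psi\mid X,Y]=a\varepsilon$, and $E^0[\psi\mid C]=0$ by Lemmas \ref{km} and \ref{struct}. Also $D(a,b)$ is a function of $(X,Y,\delta)$ plus a function of $(Y,C)$. It is therefore centered under $P$, and $P^0$-orthogonal to $u_3$. Hence
\begin{equation}\label{grad}
E[\psi\mathsf s]=E[a\{f'(U)e^\top Z+\ell(U)\}].
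\end{equation}
So $\mathcal G$ consists of gradients, and $\mathcal N$ is orthogonal to all scores.

\textbf{The converse.} Let $\psi(O)\in L^2(P)$ be centered and orthogonal to all scores. We show that $\psi\in\mathcal N$. Put $\bar\psi=E^0[\psi\mid X,Y]$ and $a=E[\bar\psi\sigma\mid X]\in L^2$.

For bounded $v(X,Y)$, the function $u_1=v-Ev-\sigma E[v\varepsilon\mid X]$ is admissible. Orthogonality to all these functions gives $\bar\psi=E^0\psi+a\varepsilon$. Varying $\ell$, $e$ and $u_2$ gives
\[
E[a\mid U]=0,\qquad E[af'(U)Z]=0,\qquad E^0[\psi\mid C]=E^0\psi .
\]

For any $b\in L^2$, $D(a,b)$ is an $L^2$-limit of variables $D(a_k,b_k)$ with bounded arguments and with $a_k$ obeying the same constraints. Indeed, truncate $a$ and $b$, recenter $a$ given $U$, and subtract a vanishing combination of the coordinates of $a^\dagger$. Convergence follows from (\ref{Dbound}) and Assumption \ref{a5}(a).

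In model (I), $E^0\psi=0$. Lemma \ref{struct}(ii), applied to $\psi-D(a,0)$, gives $\psi\in\mathcal N$.

In model (S) we use $u_3$. Under $P^0$, $X$ and $C$ are independent given $(Y,\delta)$. So for bounded $v(X,Y,C)$ the function
\[
u_3=(1-\delta)\big\{v-E^0[v\mid X,Y,\delta]-E^0[v\mid Y,C]+E^0[v\mid Y,\delta]\big\}
\]
is admissible. The map $v\mapsto u_3$ is an orthogonal projection in $L^2(P^0)$, so it annihilates $\psi$. Thus, on $\{C<Y\}$, $\psi_0(X,C)$ is a function of $(X,Y)$ plus a function of $(Y,C)$.

By the absolute continuity in Assumption \ref{a5}(b), for $F$-almost every $y$ the function $\psi_0(x,t)$ is additive in $x$ and $t$, $P_X\otimes G$-almost everywhere on $\{t<y\}$. Let $y$ increase through such points to the right endpoint of $F$, or take the endpoint itself if it is an atom. The components in $x$ agree up to constants. Hence
\[
\psi_0(x,t)=k(t)-b^*(x)
\]
for some functions $k$ and $b^*$.

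Choose $t_0$ with $G(t_0-)\le c_0/2\le G(t_0)$. Since $c_0\le P(\delta=0\mid X)\le G(t_0-)+\bar F(t_0\mid X)$, we have $\bar F(t_0\mid X)\ge c_0/2$. So for arbitrary functions $k$ and $b^*$,
\begin{equation}\label{add}
E[(1-\delta)\{k(T)-b^*(X)\}^2]\ge\frac{c_0^2}2\int_{t\le t_0}E\{k(t)-b^*(X)\}^2\,dG(t)\ge\frac{c_0^3}4\Var b^*(X).
\end{equation}
In particular $b^*\in L^2$.

Put $b=b^*-af(U)$. Then $\psi-E^0\psi-D(a,b)$ satisfies the hypotheses of Lemma \ref{struct}(i). It vanishes $P^0$-almost surely, hence $P$-almost surely. Taking expectations under $P$ gives $E^0\psi=0$. So $\psi=D(a,b)\in\mathcal N$.

We have shown that $\mathcal N$ is the orthogonal complement of the tangent space among centered functions of $O$. Hence $\mathcal G$ is the set of all gradients, and the coordinates of $\psi^*$ lie in the closed tangent space. The last assertion is the convolution theorem (van der Vaart, 1998, Theorem 25.20). \qed

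\subsection{Properties of the local fits}

Assumptions \ref{a1}--\ref{a3} are in force in this section.

\begin{lemma}\label{limit}
Let $\beta_1\in B$, $h\to0$ and $|\beta-\beta_1|=O(h)$. If $a_h\to a$ boundedly in probability, then, boundedly in probability,
\[
a_h^\circ\to\tfrac1{12}\,p_{\beta_1}(U_{\beta_1})^2\{a-E[a\mid U_{\beta_1}]\}.
\]
\end{lemma}

\begin{proof}
In this proof write $U=U_{\beta_1}$ and $p=p_{\beta_1}$. Since $|U_\beta-U|\le ch$, we have $P(U_\beta\in I_l)\le ch$. So all bin moments are bounded. Evaluated at the bin containing $U_\beta$, $\gamma_l(a_h-a)$ has $L^1$ norm at most $cE|a_h-a|$. We may thus take $a_h=a$.

Partition the support of $Z$ into finitely many cells $A_i$ of diameter at most $\epsilon$, and pick $z_i\in A_i$. Let $p_i$ and $p_i^a$ be the Lebesgue densities of $P(U\in\cdot\,,Z\in A_i)$ and $E[a\1_{U\in\cdot\,,Z\in A_i}]$. Fix $x$ whose index $u$ is a Lebesgue point of all these densities. Let $I_l$ be the bin containing $U_\beta(x)$. It lies within $O(h)$ of $u$.

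For $k=0,1,2$, consider $h^{-1}E[a(U_\beta/h-l)^k\1_{U_\beta\in I_l}]$. If $Z$ is replaced by $z_i$ in $U_\beta=U+(\beta-\beta_1)^\top Z$ on each cell, this becomes
\[
\sum_i\int_0^1v^kp_i^a\{lh-(\beta-\beta_1)^\top z_i+hv\}\,dv\to\frac{p(u)E[a\mid U=u]}{k+1}.
\]
On $A_i$, the replacement changes the integrand by $O(\epsilon)$, except when $U$ lies in one of two intervals of length $O(\epsilon h)$ within $O(h)$ of $u$. By the Lebesgue point property, the upper limit of the resulting error is at most $c\epsilon\{1+\sum_ip_i(u)\}\le c\epsilon$.

Let $\epsilon\to0$ along a sequence. Then $\Gamma_l\to p(u)\Gamma$ and $\gamma_l(a)\to p(u)E[a\mid U=u]\,\Gamma(1,0)^\top$, where $\Gamma$ has rows $(1,1/2)$ and $(1/2,1/3)$. Since $\det\Gamma=1/12$, the result follows.
\end{proof}

\begin{lemma}\label{expand}
Fix $\varrho$. Let $n^{-1/2}\le h\le1$, $|\beta-\beta_0|\le\varrho h$, and let $a$ be deterministic with $|a|\le1$. The following hold uniformly.
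\begin{itemize}
\item[(i)] $|a^\circ|\le c$ and $|m(a;\beta,h)|\le ch$. As $h\to0$,
\[
m(a;\beta,h)=-E[a^\circ f'(U)Z^\top](\beta-\beta_0)+o(h).
\]
\item[(ii)] $\sup|a^\bullet-a^\circ|\le n^{-1/5}$ outside an event of probability at most $c\exp(-n^{1/10}/c)$, and
\[
E[\1_{\mathcal E_n}\min(1,|m_n-m|)]\le c(n^{-1/2}+hn^{-1/10}).
\]
\item[(iii)] Let $h=n^{-1/2}$, and allow $a=a_n$ to be bounded by a power of $\log n$. Suppose that $a_n^\circ$ is uniformly bounded, or that it converges in $L^2$ and Assumption \ref{a5}(a) holds. Then
\[
m_n(a_n;\beta,h)=P_nD(a_n^\circ,0)-E[a_n^\circ f'(U)Z^\top](\beta-\beta_0)+o_P(n^{-1/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell$ interpolate $f$ linearly at the endpoints of the bins, so that $\ell'$ is the bin average of $f'$. Put
\[
r=f(U)-\ell(U_\beta),\qquad\epsilon_h=r+f'(U)Z^\top(\beta-\beta_0).
\]
Then $\sup|r|\to0$ as $h\to0$, and
\[
|\epsilon_h|\le\int_{|v|\le ch}\big\{|f'-\ell'|(U+v)+|\ell'(U+v)-f'(U)|\big\}\,dv .
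\]
Suppose $\int|f'|^k<\infty$, with $k=1$ or $2$. Minkowski's inequality, boundedness of $p_{\beta_0}$ and continuity of translations show that the $L^k(P)$ norm of $\epsilon_h$ is at most $ch$, and is $o(h)$. By (\ref{orth}), $m=E[a^\circ r]$. This proves (i).

There are $O(1/h)$ bins. Each entry of $\hat\Gamma_l$ or $\hat\gamma_l(a)$ is a mean of variables bounded by $1/h$ with variance at most $c/h$. Bernstein's inequality gives the first claim of (ii). By (\ref{orth}),
\begin{align*}
m_n-m={}&P_n[a^\circ\{\hat\omega T-f(U)\}]+(P_n-E)[a^\circ r]\\
&+P_n\big[(a^\bullet-a^\circ)\{(\hat\omega-\omega)T+(\omega T-f(U))+r\}\big].
\end{align*}
The first term is $P_nD(a^\circ,0)$ plus the remainder in (\ref{km2}) for $\phi=a^\circ y$. The second has standard deviation at most $n^{-1/2}\|a^\circ\|\sup|r|$.

Restrict the third term to $\mathcal E_n$ and to the event $\sup|a^\bullet-a^\circ|\le n^{-1/5}$, which depends only on the covariates. Its first part is bounded through (\ref{km1}). Its second part is a sum of independent centered variables given the covariates. Its third part is bounded through $E|r|\le ch$. The absolute mean of the third term is thus at most
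\[
cn^{-1/5}(n^{-2/5}+n^{-1/2}+h)\le chn^{-1/10}.
\]
This proves (ii).

In (iii), the third term remains $o_P(n^{-1/2})$ after multiplication by a power of $\log n$. The variables $(\Psi a_n^\circ)^2$ are uniformly integrable, so the bound in (\ref{km2}) tends to zero. The second term is $o_P(n^{-1/2})$ because $\sup|r|\to0$. Finally, $E[a_n^\circ\epsilon_h]=o(h)$, using $k=1$ in the first case and $k=2$ in the second.
\end{proof}

\begin{lemma}\label{plug}
Use the notation of the proof of Theorem \ref{main}, with $K\le\log n$.
\begin{itemize}
\item[(i)] $f_{0n}(U)\to f(U)$ boundedly in probability. If $\int|f'|^k<\infty$, with $k=1$ or $2$, then $f_{1n}(U)\to f'(U)$ in $L^k$.
\item[(ii)] The quantities $\sup|\hat f_0-f_{0n}|$, $\sup|\hat f_1-f_{1n}|$, $\hat J-J_n$ and $\hat\Sigma-\Sigma_n$ are negligible.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a bin of width $\kappa$, let $\pi_l=P(U\in I_l)$, and let $s_l$ be the conditional standard deviation of $U$. The conditional density is at most $c/\pi_l$, so $s_l\ge\pi_l/c$. Also $\det\Gamma_l=(\pi_ls_l/\kappa^2)^2$.

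On $I_l$, $f_{0n}$ is the conditional mean of $f(U)$ and $f_{1n}$ is its least squares slope $\varsigma_l$, each multiplied by a factor in $[0,1]$. These factors equal one unless $\pi_l\le c\kappa^{5/4}$. The exceptional bins have total mass $O(\kappa^{1/4})$, which proves the claim for $f_{0n}$.

The slope is
\[
\varsigma_l=\int_{I_l}f'(t)\,\frac{\Cov(U,\1_{U>t}\mid U\in I_l)}{s_l^2}\,dt .
\]
The weight is a probability density bounded by $1/s_l\le c/\pi_l$. Let $f'_l$ be the average of $f'$ on $I_l$. Jensen's inequality gives $\pi_l|\varsigma_l-f'_l|^k\le c\int_{I_l}|f'-f'_l|^k$, and the sum over $l$ tends to zero. Over the exceptional bins, $\sum\pi_l|f'_l|^k\le c\kappa^{1/4}\int|f'|^k$. This proves (i).

(ii) The variables $U_{\beta_n}$ and $U$ fall in different bins of width $\kappa$ with probability $O(n^{-1/2}/\kappa)$. By (\ref{km1}) and Chebyshev's inequality, all the $O(\log n)$ bin moments differ negligibly from their population values at $\beta_0$. The maps defining $\hat f_0$ and $\hat f_1$ are Lipschitz on bounded sets, with constants that are powers of $\log n$. This gives the first two claims.

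With Lemma \ref{expand}(ii) and linearity, $\max_j\sup|\hat\alpha_j^\bullet-\alpha_j^\circ|$ is negligible. The claim for $\hat J$ follows from Chebyshev's inequality.

The entries of $\tilde\xi_n$ are bounded by a power of $\log n$. So for $\hat\Sigma$ it suffices to show that $P_n|\hat\xi-\tilde\xi_n|^2$ is negligible. For the entries of model (I), this follows from Hoeffding's inequality. For the first term of $\hat D_i$, use (\ref{km1}) and
\[
|\min(\hat\Psi,1/\kappa)-\min(\Psi,1/\kappa)|^2\le|\hat\Psi-\Psi|/\kappa .
\]
The second term of $\hat D_i$ has already been handled.

For the third term, $\sup|\bar H_n-\bar H|$ and $\sup|\hat Q-Q_\phi|$ are negligible. This follows from (\ref{km1}) and the maximal inequality
\[
E\sup_t|(P_n-E)[v\1_{T>t}]|\le c\|v\|/\sqrt n,\qquad v=v(O)\in L^2 .
\]
Because of the cut-off $\chi$, the integrand $\hat g=\chi(\bar H_n/\kappa)\hat Q/\bar H_n$ and the ratio $\hat g/\bar H_n(\cdot-)$ also differ negligibly from their population versions, uniformly in $t$. Finally,
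\[
\int\hat g\,d\hat M_i=(1-\delta_i)\hat g(T_i)-P_n\Big[(1-\delta)\1_{T\le t}\frac{\hat g(T)}{\bar H_n(T-)}\Big]_{t=T_i},
\]
and the same formula holds in the population. One more use of the maximal inequality, with a union bound over the $O(\log n)$ entries, completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Akritas, M.~G. (2000). The central limit theorem under censoring. \emph{Bernoulli} 6, 1109--1120.

Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Bierens, H.~J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

Bouaziz, O. and Lopez, O. (2010). Conditional density estimation in a censored single-index regression model. \emph{Bernoulli} 16, 514--542.

B\"ucher, A., El Ghouch, A. and Van Keilegom, I. (2021). Single-index quantile regression models for censored data. In \emph{Advances in Contemporary Statistics and Econometrics}. Springer.

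Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.

Efron, B. and Johnstone, I.~M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.

Gehan, E.~A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. \emph{Biometrika} 52, 203--223.

Gill, R.~D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

Hansen, L.~P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58, 71--120.

Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. \emph{Ann. Statist.} 9, 1276--1288.

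Kuchibhotla, A.~K. and Patra, R.~K. (2020). Efficient estimation in single index models through smoothing splines. \emph{Bernoulli} 26, 1587--1618.

Lopez, O. (2009). Single-index regression models with right-censored responses. \emph{J. Statist. Plann. Inference} 139, 1082--1097. We refer to the version arXiv:0803.1112.

Lopez, O., Patilea, V. and Van Keilegom, I. (2013). Single index regression models in the presence of censoring depending on the covariates. \emph{Bernoulli} 19, 721--747.

Lu, X. and Burke, M.~D. (2005). Censored multiple regression by the method of average derivatives. \emph{J. Multivariate Anal.} 95, 182--205.

Lu, X. and Cheng, T.-L. (2007). Randomly censored partially linear single-index models. \emph{J. Multivariate Anal.} 98, 1895--1922.

Ma, Y. and Zhu, L. (2013). Doubly robust and efficient estimators for heteroscedastic partially linear single-index models allowing high dimensional covariates. \emph{J. R. Statist. Soc. B} 75, 305--322.

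Newey, W.~K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica} 58, 809--837.

Newey, W.~K. and Stoker, T.~M. (1993). Efficiency of weighted average derivative estimators and index models. \emph{Econometrica} 61, 1199--1223.

Powell, J.~L., Stock, J.~H. and Stoker, T.~M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57, 1403--1430.

Robins, J.~M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.

Rubin, D. and van der Laan, M.~J. (2007). A doubly robust censoring unbiased transformation. \emph{Int. J. Biostat.} 3, Article 4.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. \emph{J. Multivariate Anal.} 45, 89--103.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. \emph{Scand. J. Statist.} 23, 461--471.

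van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wellner, J.~A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 45, 73--88.

Zhao, G., Ma, Y. and Lu, W. (2017). Efficient estimation for dimension reduction with censored data. arXiv:1710.05377.

Zhou, M. (1991). Some properties of the Kaplan--Meier estimator for independent nonidentically distributed random variables. \emph{Ann. Statist.} 19, 2266--2274.

\endgroup
\end{document}
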